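\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{An Elementary Error Analysis of\\ Neural-Network-Based Engression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

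\begin{abstract}
Engression estimates a conditional distribution by training a generator $f(X,\varepsilon)$ with the energy loss. \citet{CGS} proved a convergence rate for sparse ReLU networks when the true generator is a composition of H\"older functions. We derive their theorem from Hoeffding's lemma and Taylor's theorem, with the same estimator, assumptions and logarithmic factor. The proof needs no symmetrization, chaining or decoupling, and the network approximation and covering bounds are proved rather than quoted. It also shows that the constants in the architecture may be chosen arbitrarily.
\end{abstract}

\section{Introduction}

Many prediction problems ask for the whole distribution of a response $Y\in\R^p$ given covariates $X\in\R^d$. A generative method represents this distribution by a map $f$ for which $f(x,\varepsilon)$, with $\varepsilon$ simulated noise, has approximately the law of $Y$ given $X=x$. Engression \citep{SM} fits such a map by minimizing the energy loss. In practice $f$ is a neural network, and the loss is evaluated with $m\ge2$ noise draws for each observation.

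Several finite-sample analyses are now available. \citet{HXZ} treat H\"older generators and a multi-step extension of the method. \citet{CFG} obtain faster rates for scalar responses with a Lipschitz conditional distribution function, using a growing number of noise draws. \citet{TLX} develop a localized analysis, and \citet{WSY} obtain fast rates with fixed $m$ for monotone generators under further regularity conditions. Our subject is the main result of \citet[Theorem~4]{CGS}. It covers multivariate responses, every $m\ge2$ and distributions with atoms, and its only smoothness assumption is that the generator is a composition of H\"older functions.

Their proof separates the randomness of the data from that of the simulated noise. This produces three empirical processes, each bounded by symmetrization and Dudley's inequality. One of them is a $U$-process and must first be decoupled. The approximation bound is imported from work based on \citet{SH} and \citet{SHV}, where a multiplication network of logarithmic depth is attached to every point of a grid.

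We simplify both halves of the argument. For the statistical half, we keep each observation together with its own noise draws. These blocks are i.i.d.\ and each gives an unbiased estimate of the risk, so one finite net suffices and no Monte Carlo term arises. For the approximation half, we write the approximant of a H\"older function as $\sum_\beta x^\beta H_\beta(x)$, with a bounded number of terms and with coefficients $H_\beta$ that networks compute exactly. Only a bounded number of multiplications remain. The constraints on layers and weights are then met all at once, by one conversion lemma.

The individual devices are known, and our contribution is the short route through them. Combining a finite net with Hoeffding's bound is textbook material \citep[Chapter~9]{GKKW}. Grouping observations with their auxiliary draws appears, for flow matching, in \citet{CFM}. The rounding of weights and the propagation of errors through a composition follow \citet{SH}. Our hat function is the spike function of \citet{Y18}, which \citet{YZ} combine with Taylor expansions; its description as a length is the threshold-rounding formula familiar from the extension of \citet{Lov}. Multiplication by sawtooth functions is due to \citet{Y17}. For bounded-depth versions, and for sharing multiplications among grid cells, see \citet{PV} and \citet{LSYZ}. Sharper approximation theorems for dense networks are given by \citet{NL} and \citet{Nag}. No approximation theorem from these works is assumed below.

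Section~\ref{sec:setting} describes the model and the estimator, and Section~\ref{sec:networks} defines and discretizes the network class. Section~\ref{sec:rate} states the theorem and contains the whole statistical argument. After the concluding remarks of Section~\ref{sec:conclusion}, Section~\ref{sec:proofs} constructs the approximating network and completes the proof.

\textit{Notation}: We write $\N=\{1,2,\ldots\}$, $u_+=\max(u,0)$ and $u\wedge v=\min(u,v)$. As in \citet{CGS}, the Euclidean norm on $\R^p$ is normalized, so that $\|z\|_2=(p^{-1}\sum_jz_j^2)^{1/2}\le\|z\|_\infty$. For a function $f$, the norm $\|f\|_\infty$ is the supremum of $\|f(x)\|_\infty$ over its domain, which for generators is $[0,1]^{d+k}$. For a multi-index $\beta$, we put $|\beta|=\sum_j\beta_j$ and $x^\beta=\prod_jx_j^{\beta_j}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the parameters $(q,\bs d,\bs t,\bs\alpha,K)$ of Section~\ref{sec:rate}.

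\section{Statistical setting}\label{sec:setting}

The data $(X_i,Y_i)$, $i=1,\ldots,n$, are i.i.d.\ copies of a pair $(X,Y)$ with
\[
Y=f^*(X,\varepsilon_0).
\]
Here $X\in[0,1]^d$, and $\varepsilon_0$ is independent of $X$ and has a known law $\mathbb P_\varepsilon$ on $[0,1]^k$. The energy loss and the risk of a bounded measurable generator $f:[0,1]^{d+k}\to\R^p$ are
\[
\cL(f;x,y)=\E\|y-f(x,\varepsilon)\|_2-\tfrac12\E\|f(x,\varepsilon)-f(x,\varepsilon')\|_2,
\qquad \cR(f)=\E\,\cL(f;X,Y),
\]
where $\varepsilon,\varepsilon'$ are independent with law $\mathbb P_\varepsilon$.

Fix $m\ge2$. For each $i$, draw $\varepsilon^{(i)}_1,\ldots,\varepsilon^{(i)}_m$ from $\mathbb P_\varepsilon$, with all draws independent of each other and of the data. Form the \emph{blocks}
\[
W_i=\big(X_i,Y_i,\varepsilon^{(i)}_1,\ldots,\varepsilon^{(i)}_m\big),\qquad i=1,\ldots,n,
\]
and define
\[
\widehat\cL_m(f;W_i)=\frac1m\sum_{j=1}^m\big\|Y_i-f(X_i,\varepsilon^{(i)}_j)\big\|_2
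-\frac1{2m(m-1)}\sum_{j\ne j'}\big\|f(X_i,\varepsilon^{(i)}_j)-f(X_i,\varepsilon^{(i)}_{j'})\big\|_2 .
\]
The engression estimator over a class $\cF$ is any measurable choice of
\begin{equation}\label{eq:estimator}
\widehat f_m\in\argmin_{f\in\cF}\widehat\cR(f),
\qquad\widehat\cR(f)=\frac1n\sum_{i=1}^n\widehat\cL_m(f;W_i).
\end{equation}
We include the estimator based on the exact loss as the case $m=\infty$, with $W_i=(X_i,Y_i)$ and $\widehat\cL_\infty=\cL$. In every case the blocks are i.i.d., and taking expectations term by term gives
\begin{equation}\label{eq:unbiased}
\E\,\widehat\cL_m(f;W_i)=\cR(f).
\end{equation}

\section{Sparse neural network classes}\label{sec:networks}

A \emph{network} of depth $L$ and widths $\bs p=(p_0,\ldots,p_{L+1})$ is a map
\[
A_L\circ\operatorname{ReLU}\circ A_{L-1}\circ\cdots\circ\operatorname{ReLU}\circ A_0 .
\]
Each $A_\ell:\R^{p_\ell}\to\R^{p_{\ell+1}}$ is affine, all its parameters (weights and biases) lie in $[-1,1]$, and $\operatorname{ReLU}$ takes the positive part of every coordinate. For $p_0=d+k$ and $p_{L+1}=p$, let $\cF(L,\bs p,s,\cB)$ consist of these networks with at most $s$ nonzero parameters, with each output coordinate truncated to $[-\cB,\cB]$. We need a cover of this class at a single scale.

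\begin{proposition}\label{prop:net}
Let $L,s,n\in\N$ and $V=1+\max_\ell p_\ell$. The class $\cF(L,\bs p,s,\cB)$ has a subset $\cF_0$ with $\log|\cF_0|\le8sL\log(nV)$ such that every member of the class is within $1/n$ of $\cF_0$ in $\|\cdot\|_\infty$.
\end{proposition}

\begin{proof}
Put $J=n(L+1)V^{L+1}$ and round every parameter toward zero to a multiple of $1/J$. The rounded network is still in the class. For an input in $[0,1]^{d+k}$, let $z_\ell$ and $z'_\ell$ be the values of layer $\ell$ before and after rounding. Then $\|z_\ell\|_\infty\le V^\ell$ by induction, and
\[
\|z_{\ell+1}-z'_{\ell+1}\|_\infty\le V\|z_\ell-z'_\ell\|_\infty+V^{\ell+1}/J .
\]
Hence $\|z_\ell-z'_\ell\|_\infty\le\ell V^\ell/J$. This bound equals $1/n$ at the output layer $\ell=L+1$, and truncation does not increase distances.

A rounded network is specified by $s$ pairs, each consisting of one of at most $(L+1)V^2$ positions and one of at most $3J$ values, zero included. Since $3\le V^2$ and $L+1\le V^L$, there are at most $(nV^{3L+5})^s\le(nV)^{8sL}$ rounded networks.
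\end{proof}

\section{Convergence rates and error analysis}\label{sec:rate}

Let $\alpha>0$, let $\rho=\lceil\alpha\rceil-1$, and let $Q\subset\R^t$ be a cube. The H\"older ball $\cH_t^\alpha(Q,K)$ consists of the functions $g:Q\to\R$ with
\[
\sum_{|\beta|\le\rho}\|\partial^\beta g\|_\infty+\sum_{|\beta|=\rho}\sup_{x\ne y}\frac{|\partial^\beta g(x)-\partial^\beta g(y)|}{\|x-y\|_\infty^{\alpha-\rho}}\le K .
\]
The class $\cG(q,\bs d,\bs t,\bs\alpha,K)$ consists of the maps $g_q\circ\cdots\circ g_0$ on $[0,1]^{d+k}$, where
\[
g_i=(g_{i,j})_j:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},\qquad d_0=d+k,\quad d_{q+1}=p,
\]
all endpoints lie in $[-K,K]$, and each $g_{i,j}$ is a function in $\cH_{t_i}^{\alpha_i}([a_i,b_i]^{t_i},K)$ of $t_i$ of its $d_i$ arguments. Set
\[
\alpha_i^*=\alpha_i\prod_{\ell=i+1}^q(\alpha_\ell\wedge1),\qquad
\gamma=\min_{0\le i\le q}\frac{\alpha_i^*}{t_i}.
\]
The following approximation bound is proved in Section~\ref{sec:proofs}.

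\begin{lemma}\label{lem:approx}
There are constants $L_0,C_0\ge1$, depending only on $(q,\bs d,\bs t,\bs\alpha,K)$, with the following property. For all $f^*\in\cG(q,\bs d,\bs t,\bs\alpha,K)$ and all integers $S\ge1$ and $L\ge L_0$, some network $h$ of depth $L$, with hidden widths at most $C_0S$ and at most $C_0(S+L)$ nonzero parameters, satisfies
\[
\|h\|_\infty\le K,\qquad\|h-f^*\|_\infty\le C_0S^{-\gamma}.
\]
\end{lemma}

For finite $m$, the next statement is Theorem~4 of \citet{CGS}, with the dependence on the constants made explicit. For $m=\infty$ it is their Theorem~16. Non-integer network sizes are rounded.

\begin{theorem}\label{thm:rate}
Let $f^*\in\cG(q,\bs d,\bs t,\bs\alpha,K)$ with $K\ge1$, let $2\le m\le\infty$, and put $N=\max_{i}\lceil n^{t_i/(t_i+2\alpha_i^*)}\rceil$. Fix any $C_1,C_2,C_3>0$, and let $\widehat f_m$ be the estimator \eqref{eq:estimator} over $\cF(L_n,\bs p_n,s_n,\cB)$, where
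\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $L_n=C_1\log_2n$;
\item $\bs p_n=(d+k,C_2N,\ldots,C_2N,p)$;
\item $s_n=C_3N\log_2n$;
\item $\cB\ge K$.
\end{enumerate}
Then, for all $n\ge n_0$,
\[
\E\big[\cR(\widehat f_m)-\cR(f^*)\big]\le C\cB\max_{0\le i\le q}n^{-\frac{\alpha_i^*}{2\alpha_i^*+t_i}}\log^{3/2}n .
\]
The expectation is over the data and the simulated noise. The constants $C$ and $n_0$ depend only on $(q,\bs d,\bs t,\bs\alpha,K)$ and $C_1,C_2,C_3$.
\end{theorem}

The proof is completed in Section~\ref{sec:mainproofs}. The bound is uniform in $m$, in $f^*$, and in the laws of the covariates and the noise. No lower bound on $C_1,C_2,C_3$ is required, because Lemma~\ref{lem:approx} already holds at a fixed depth and for every $S$.

\subsection{A two-term error decomposition}

Besides \eqref{eq:unbiased}, we use two properties of the loss. Replacing $f$ by $g$ changes each norm in the first sum of $\widehat\cL_m$ by at most $\|f-g\|_\infty$, and each norm in the second sum by at most $2\|f-g\|_\infty$. If $\|f\|_\infty,\|f^*\|_\infty\le\cB$, all these norms lie in $[0,2\cB]$. These two observations give, respectively,
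\begin{equation}\label{eq:loss}
\big|\widehat\cL_m(f;W_i)-\widehat\cL_m(g;W_i)\big|\le2\|f-g\|_\infty
\qquad\text{and}\qquad\big|\widehat\cL_m(f;W_i)\big|\le2\cB,
\end{equation}
as also noted by \citet{CGS}. Both bounds are preserved by averaging, so they hold for $m=\infty$, for $\widehat\cR$ and for $\cR$. Write $\Delta(f)=\cR(f)-\widehat\cR(f)$.

\begin{lemma}\label{lem:oracle}
Let $\cF=\cF(L,\bs p,s,\cB)$ with $L,s\ge1$, let $V=1+\max_\ell p_\ell$, and suppose that $\|f^*\|_\infty\le\cB$. For $2\le m\le\infty$,
\[
\E\big[\cR(\widehat f_m)-\cR(f^*)\big]\le
\underbrace{2\inf_{f\in\cF}\|f-f^*\|_\infty}_{\text{approximation error}}
+\underbrace{\frac4n+8\cB\sqrt{\frac{sL\log(nV)}{n}}}_{\text{stochastic error}} .
\]
\end{lemma}

\begin{proof}
For any fixed $f\in\cF$, the definition of $\widehat f_m$ gives $\cR(\widehat f_m)\le\widehat\cR(f)+\Delta(\widehat f_m)$. By \eqref{eq:unbiased} and \eqref{eq:loss}, $\E\widehat\cR(f)=\cR(f)\le\cR(f^*)+2\|f-f^*\|_\infty$. Therefore
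\begin{equation}\label{eq:basic}
\E\big[\cR(\widehat f_m)-\cR(f^*)\big]\le2\inf_{f\in\cF}\|f-f^*\|_\infty+\E\,\Delta(\widehat f_m).
\end{equation}
By \eqref{eq:loss} and Proposition~\ref{prop:net}, $\Delta(\widehat f_m)\le4/n+\max_{g\in\cF_0}\Delta(g)$.

Hoeffding's lemma \citep{Hoe} states that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$ whenever $|\xi|\le a$. Suppose each of $Z_1,\ldots,Z_J$ is the centered average of $n$ independent variables with values in $[-a,a]$. Jensen's inequality then yields
\begin{equation}\label{eq:max}
\E\max_jZ_j\le\inf_{\lambda>0}\frac1\lambda\log\sum_j\E e^{\lambda Z_j}
\le\inf_{\lambda>0}\Big(\frac{\log J}{\lambda}+\frac{\lambda a^2}{2n}\Big)=a\sqrt{\frac{2\log J}{n}} .
\end{equation}
Since the blocks are independent, each $\Delta(g)$ is such a centered average, with $a=2\cB$. Taking $J=|\cF_0|$ proves the claim.
\end{proof}

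The pairwise terms of the loss are dependent only within a block, which is why no theory of $U$-statistics is needed.

\section{Conclusion}\label{sec:conclusion}

The compositional rate for engression follows from one finite net and one explicit network. About the loss, the proof uses only that it is bounded, Lipschitz and unbiased on independent blocks. It does not give the separate bound of order $(mn)^{-1/2}$ on the Monte Carlo fluctuation found in Lemma~8 of \citet{CGS}. That bound is not needed for their rate. Section~\ref{sec:additional} shows that it is not needed for their general excess risk inequality either.

\section{Proofs and additional results}\label{sec:proofs}

\subsection{Auxiliary results}

It is easier to build the approximant without regard to layers or weight bounds. A \emph{circuit} is a finite directed acyclic graph with real edge weights. Its source nodes hold the input coordinates and the constant $1$. Every other node $v$ holds a value $z_v$, equal either to $\sum_{u\to v}w_{uv}z_u$ (a linear node) or to the positive part of this sum (a ReLU node). Some distinct nodes are designated as outputs. The \emph{depth} is the length of a longest path, and the \emph{cost} is the number of nodes plus $\sum_{u\to v}\lceil|w_{uv}|\rceil$. When circuits are composed or placed side by side, their depths and costs at most add.

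\begin{lemma}\label{lem:circuit}
A circuit of depth $D$ and cost $S$ is computed exactly by a network of depth $2D+1$, with hidden widths $2S$ and at most $16(D+1)S$ nonzero parameters.
\end{lemma}

\begin{proof}
Replace each edge of weight $w$ by $\lceil|w|\rceil$ parallel paths, each passing through a new linear node and having weights $1$ and $w/\lceil|w|\rceil$. The new circuit has $S$ nodes, depth at most $2D$, and weights in $[-1,1]$.

In every hidden layer, give each node $v$ two units $y_v^+,y_v^-$, intended to hold $(z_v)_+$ and $(-z_v)_+$. The first hidden layer computes these values for the sources and sets all other units to zero. Each later layer copies the source units and updates the others by
\[
y_v^\pm\leftarrow\Big(\pm\sum_{u\to v}w_{uv}(y_u^+-y_u^-)\Big)_+,
\]
except that $y_v^-$ stays zero at ReLU nodes. By induction, the units of $v$ are correct in layer $\ell$ if every path ending at $v$ has length less than $\ell$. Thus all units are correct in layer $2D+1$, and the last affine map reads off the outputs $y_v^+-y_v^-$. An update uses at most four weights per new edge and two per source. Each of the $2D+2$ affine maps therefore has at most $8S$ nonzero parameters.
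\end{proof}

For $z\in\R^t$, let $r(z)=\max(0,z_1,\ldots,z_t)-\min(0,z_1,\ldots,z_t)$. For $M\in\N$ and a grid point $v\in M^{-1}\Z^t$, define the \emph{hat function}
\[
\psi_v(x)=\big(1-Mr(x-v)\big)_+ .
\]
It vanishes when $\|x-v\|_\infty\ge1/M$, because $r(z)\ge\|z\|_\infty$. For $t=1$, the sum $\sum_vc_v\psi_v$ is the piecewise linear interpolant of the values $c_v$.

\begin{lemma}\label{lem:hat}
The hat functions satisfy $\sum_v\psi_v=1$ on $\R^t$. Any sum $\sum_vc_v\psi_v$ over grid points with $\|v\|_\infty\le K+1$, with coefficients $c_v=O(1)$, is computed by a circuit of depth $O(1)$ and cost $O(M^t)$. The constants may depend on $t$.
\end{lemma}

\begin{proof}
The set of $u\in[0,1)$ with $z+(u,\ldots,u)\in[0,1)^t$ has length $(1-r(z))_+$. Hence $\psi_v(x)$ is the length of the set of $u\in[0,1)$ with $Mx+(u,\ldots,u)\in Mv+[0,1)^t$. These cubes partition $\R^t$, so the lengths add up to one.

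For the second claim, write the sum as $M\sum_vc_v\big(M^{-1}-r(x-v)\big)_+$. Since $\max(a,b)=a+(b-a)_+$, each of the $O(M^t)$ summands has depth and cost $O(1)$. The factor $M$ is a single edge, of cost $M$.
\end{proof}

\begin{lemma}\label{lem:product}
Fix $R>0$ and $\nu\in\N$. For every $M\in\N$, a circuit of depth $O(1)$ and cost $O(M)$ computes the product $xy$ on $[-R,R]^2$ with error at most $R^2M^{-2\nu}$. The constants depend only on $R$ and $\nu$.
\end{lemma}

\begin{proof}
Let $\omega(x)=x(1-x)$ on $[0,1]$. Let $I$ and $T$ be the piecewise linear interpolants, at the points $0,1/M,\ldots,1$, of $\omega$ and of the values $0,1,0,1,\ldots$, respectively. Then
\[
\omega=I+M^{-2}\,\omega\circ T .
\]
Indeed, on each grid interval both sides are quadratics with leading coefficient $-1$, and they agree at the endpoints. Writing $T^j$ for the $j$th iterate of $T$, we obtain
\[
\omega=\widetilde\omega+M^{-2\nu}\,\omega\circ T^\nu,
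\qquad\text{where}\quad\widetilde\omega=\sum_{j=0}^{\nu-1}M^{-2j}\,I\circ T^j .
\]
Thus $0\le\omega-\widetilde\omega\le M^{-2\nu}/4$. By Lemma~\ref{lem:hat} applied to $I$ and $T$, the function $\widetilde\omega$ has depth $O(1)$ and cost $O(M)$. It remains to substitute $\widetilde\omega$ for $\omega$ in
\[
xy=4R^2\Big[\omega\Big(\frac12+\frac{x-y}{4R}\Big)-\omega\Big(\frac12+\frac{x+y}{4R}\Big)\Big].\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}\label{sec:mainproofs}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Call a circuit \emph{small} if it has depth $O(1)$ and cost $O(S)$. A circuit assembled from $O(1)$ small circuits is small.

\medskip\noindent\textbf{One component.}
Let $g\in\cH_t^\alpha(Q,K)$, with $Q\subseteq[-K,K]^t$, be one of the functions $g_{i,j}$, and take $M=\lceil S^{1/t}\rceil$. Consider the grid points $v$ whose hat function is not identically zero on $Q$. They satisfy $\|v\|_\infty\le K+1$. For each of them, choose $x_v\in Q$ with $\psi_v(x_v)>0$, and expand in monomials the Taylor polynomial of $g$ at $x_v$ of degree $\rho=\lceil\alpha\rceil-1$:
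\[
P_v(x)=\sum_{|\beta|\le\rho}c_{v,\beta}\,x^\beta .
\]
Here $c_{v,\beta}=O(1)$, because $x_v$ and the derivatives of $g$ are bounded by $K$. If $x\in Q$ and $\psi_v(x)>0$, then $\|x-x_v\|_\infty\le2/M$, and Taylor's theorem with the H\"older condition gives $|g(x)-P_v(x)|\le K(2/M)^\alpha$. Averaging with the weights $\psi_v(x)$ yields
\begin{equation}\label{eq:taylor}
\Big|g(x)-\sum_{|\beta|\le\rho}x^\beta H_\beta(x)\Big|\le K(2/M)^\alpha\quad(x\in Q),
\qquad\text{where}\quad H_\beta=\sum_vc_{v,\beta}\psi_v .
\end{equation}
By Lemma~\ref{lem:hat}, each $H_\beta$ is bounded by $O(1)$ and is computed exactly by a small circuit.

Now multiply $H_\beta$ by the $|\beta|$ factors of $x^\beta$, one at a time, using Lemma~\ref{lem:product} with $\nu=\lceil\alpha\rceil$. If a partial product has been computed with error $e=O(M^{-\alpha})$, its computed value is $O(1)$. The lemma then applies with some $R=O(1)$, and the next error is at most $Ke+R^2M^{-2\nu}=O(M^{-\alpha})$. There are $O(1)$ multiplications in all. By \eqref{eq:taylor}, summing over $\beta$ gives a small circuit that approximates $g$ on $Q$ with error $O(M^{-\alpha})=O(S^{-\alpha/t})$.

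\medskip\noindent\textbf{The composition.}
Approximate every $g_{i,j}$ in this way. Clip the result to $[a_{i+1},b_{i+1}]$ by the map $u\mapsto a_{i+1}+(u-a_{i+1})_+-(u-b_{i+1})_+$, which does not increase the error. This gives small circuits $h_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$ with $\|h_i-g_i\|_\infty=O(S^{-\alpha_i/t_i})$. Their composition $h=h_q\circ\cdots\circ h_0$ is small, and $\|h\|_\infty\le K$.

We have $\|g_i(x)-g_i(y)\|_\infty\le K\|x-y\|_\infty^{\alpha_i\wedge1}$, by definition if $\alpha_i\le1$ and by the mean value theorem otherwise. Hence the errors $e_i=\|h_i\circ\cdots\circ h_0-g_i\circ\cdots\circ g_0\|_\infty$, with $e_{-1}=0$, satisfy
\[
e_i\le O(S^{-\alpha_i/t_i})+Ke_{i-1}^{\alpha_i\wedge1}.
\]
By induction, $e_i=O\big(\max_{j\le i}S^{-(\alpha_j/t_j)\prod_{j<\ell\le i}(\alpha_\ell\wedge1)}\big)$, and so $e_q=O(S^{-\gamma})$.

Lemma~\ref{lem:circuit} turns $h$ into a network of depth at most some $L_0=O(1)$, with hidden widths $O(S)$ and $O(S)$ nonzero parameters. The inputs are nonnegative, so we can reach any depth $L\ge L_0$ by placing identity layers in front. Each such layer has $d+k$ units and $d+k$ nonzero parameters.
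\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In this proof, constants may also depend on $C_1,C_2,C_3$. By the definition of $\gamma$,
\[
N=\lceil n^{1/(1+2\gamma)}\rceil,\qquad
\phi_n:=\max_in^{-\alpha_i^*/(2\alpha_i^*+t_i)}=n^{-\gamma/(1+2\gamma)} .
\]
Thus $N^{-\gamma}\le\phi_n$ and $N/n\le2\phi_n^2$. Take $S=\lceil C_2N/(2C_0)\rceil$. Since $N\to\infty$, for all large $n$ we have
\[
L_n\ge L_0,\qquad C_0S\le C_2N,\qquad C_0(S+L_n)\le s_n .
\]
Let $h$ be the network of Lemma~\ref{lem:approx} with $L=L_n$. Truncation at $\cB\ge K$ leaves it unchanged, so after adding unused units it belongs to $\cF(L_n,\bs p_n,s_n,\cB)$. Moreover $V=O(n)$, so $s_nL_n\log(nV)=O(N\log^3n)$. Lemma~\ref{lem:oracle} now gives
\[
\E\big[\cR(\widehat f_m)-\cR(f^*)\big]
=O\bigg(N^{-\gamma}+\frac1n+\cB\sqrt{\frac{N\log^3n}{n}}\bigg)
=O\big(\cB\,\phi_n\log^{3/2}n\big).\qedhere
\]
\end{proof}

\subsection{An entropy bound without a Monte Carlo term}\label{sec:additional}

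This subsection is not used in the proof of Theorem~\ref{thm:rate}. On the way to their rate, \citet[Theorem~9]{CGS} bound the excess risk by the approximation error and two entropy integrals, one for the data and one for the simulated noise. Applying the classical chaining argument of \citet{Dud} to the blocks gives that bound with smaller constants and without the second integral.

Let $\cN(\tau)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $\tau$ that cover a class $\cF$ of networks. The centers may be taken measurable: replace each by the coordinatewise midpoint of the upper and lower envelopes of the networks it covers.

\begin{proposition}
Suppose $\|f\|_\infty\le\cB$ for all $f\in\cF\cup\{f^*\}$. For $2\le m\le\infty$ and $0<\delta<2\cB$,
\[
\E\big[\cR(\widehat f_m)-\cR(f^*)\big]\le2\inf_{f\in\cF}\|f-f^*\|_\infty+8\delta+\frac{12}{\sqrt n}\int_\delta^{2\cB}\sqrt{\log\cN(\tau/2)}\,d\tau .
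\]
\end{proposition}

\begin{proof}
Put $\tau_j=2^{1-j}\cB$, and let $J\ge0$ be the first index with $\tau_J\le4\delta$. Let $\pi_jf$ be a nearest point to $f$ in a minimal $\tau_j/2$-cover of $\cF$, with $\pi_0f=0$. By \eqref{eq:loss}, every $f\in\cF$ satisfies
\[
\Delta(f)\le8\delta+\Delta(0)+\sum_{j=1}^J\big[\Delta(\pi_jf)-\Delta(\pi_{j-1}f)\big].
\]
There are at most $\cN(\tau_j/2)^2$ pairs $(\pi_jf,\pi_{j-1}f)$, and the two losses in a pair differ by at most $3\tau_j$. By \eqref{eq:max}, the expected maximum of the $j$th summand over $f$ is at most
\[
6\tau_j\sqrt{\frac{\log\cN(\tau_j/2)}{n}}\le\frac{12}{\sqrt n}\int_{\tau_{j+1}}^{\tau_j}\sqrt{\log\cN(\tau/2)}\,d\tau .
\]
Finally, $\E\Delta(0)=0$, and $\tau_{J+1}>\delta$ if $J\ge1$. Summing over $j$ and using \eqref{eq:basic} proves the claim.
\end{proof}

\end{document}
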